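# Two Caches at a Time: Tight Bounds for Comparison Sorting and FFT in Multi-level Caches

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a constant factor, the cost of comparison sorting and of evaluating the FFT graph on a machine with any number of caches. A vector of miss counts, one for each level, can be attained up to a constant factor if and only if every two of its entries satisfy one explicit inequality, a form of a trade-off due to Brodal and Fagerberg. The inequality is necessary even for fully associative caches with optimal replacement. It is sufficient even for direct-mapped caches. The constant does not depend on the number of levels, and no tall-cache assumption is made. As a corollary, one family of cache-oblivious algorithms can match any comparison sort on all these caches at once.

We assume that sizes are powers of two, that each cache has at least eight frames, and that the input size $N$ is at least every capacity and at least the cube of every block size. Only memory references and misses are charged. The FFT algorithm is deterministic. The sorting algorithm is randomized and stores $O(\log N)$ extra bits with each key.

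## 1 Introduction

A first test of a model of computation is whether we can tell what sorting costs in it. For one cache of capacity $M$ and block size $B$, Aggarwal and Vitter [3] showed that sorting $N$ keys takes
$$\Theta\left(\frac NB\cdot\frac{\log (N/B)}{\log (M/B)}\right)$$
block transfers. Sen, Chatterjee and Dumir [18] showed that the same bound can be met when the cache is direct-mapped, so that the hardware decides where each block goes.

Real machines have several caches, and one program has to serve all of them. The multi-level lower bounds of [18] apply the single-level argument to each level, and its authors note that this ignores how the levels interact. Their matching upper bound needs tall caches, with $M$ somewhat larger than $B^2$. They also single out the translation lookaside buffer (TLB), which has few frames and very large blocks, as a level that their treatment leaves out.

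Two difficulties stand in the way of a general answer.

- **The levels compete.** A cache with many frames favors a few passes of high fan-out. A cache with few frames favors many passes of low fan-out.
- **Conflict misses must be avoided at every level.** Copying data through a buffer removes the conflicts at one level, but the copying is extra traffic for other levels.

In this paper we resolve both difficulties for sorting and FFT. Consider caches $(M_1,B_1),\dots,(M_k,B_k)$ whose parameters are powers of two, with $8B_i\le M_i\le N$ and $B_i^3\le N$. We show that miss counts $Q_1,\dots,Q_k$ can be attained together, up to a constant factor, exactly when
$$Q_iB_i\,\log\left(2+\frac{\max(M_i,M_j)\,Q_j}{Q_iB_i}\right)\ \ge\ N\log N\qquad\text{for all } i,j. \tag{1}$$
For sorting, the statement concerns the expected misses of randomized comparison-based programs.

The case $i=j$ of (1) is the Aggarwal–Vitter bound. For two caches of equal capacity, the necessity of (1) is essentially a theorem of Brodal and Fagerberg [9]. Our main contribution is sufficiency. Three or more levels impose no further constraint, and direct mapping costs only a constant factor however many levels there are.

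The tool is an emulation theorem for hypercube algorithms. It moves the bits of an array index through the bit positions of the memory address in a pipeline. The speed of the pipeline can be chosen at each scale, and one pass over the data serves many scales together.

Section 2 reviews earlier work. Section 3 gives the model, the emulation theorem and the algorithms. Section 4 proves the lower bound for two caches. Section 5 combines the two and derives the optimal running time of a hierarchy and the consequences for cache-oblivious sorting. Section 6 lists open questions.

## 2 Related work

Sorting and FFT have been studied in hierarchies whose levels follow a prescribed growth law, such as the hierarchical memory model [1] and the uniform memory hierarchy [4, 19]. Savage [17] gave level-by-level bounds through pebbling. Aggarwal and Plaxton [2] adapted hypercube sorting to multi-level storage. In these models the program controls the placement of data.

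The cache-oblivious algorithms of Frigo et al. [11] are optimal on all tall, fully associative caches at once. Brodal and Fagerberg [9] proved that some tall-cache assumption is needed, by means of a trade-off between two block sizes at one capacity. They also showed that funnelsort and binary mergesort attain the resulting trade-off between the strength of that assumption and the overhead when $M\gg B$. Section 4 extends their lower bound to unequal capacities, expected costs and FFT; the underlying idea is theirs. Carter and Gatlin [10] had earlier studied the competing demands of different levels for bit reversal.

For limited associativity, Sen et al. [18] emulate any I/O algorithm on one direct-mapped cache with known parameters. For several levels they analyze a mergesort whose fan-in is dictated by the smallest cache, and a randomly placed funnelsort that is optimal when $M\ge B^{2+\epsilon}$. Mehlhorn and Sanders [15] analyze scans of randomly placed sequences, and Bender et al. [7] analyze hashed set-associative caches. We know of no earlier description of the attainable miss counts for a general collection of caches, even fully associative ones.

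Our algorithms borrow several ideas. The computations we emulate are the ASCEND and DESCEND algorithms of Preparata and Vuillemin [16]. Updating distant zones less often than near ones recalls the tape simulation of Hennie and Stearns [12]. Sorting by a butterfly tournament, a fixed permutation and a recursion is due to Leighton and Plaxton [14]. We give a self-contained variant whose tables can be built within the miss budget.

## 3 The cache model

Logarithms are to base 2. The input size $N$, capacities $M$ and block sizes $B$ are powers of two, and we write $n=\log N$, $m=\log M$ and $b=\log B$.

Memory is an array of *cells*. A cell holds one key and a *tag* of $O(\log N)$ bits. The processor has a fixed number of registers of the same kind. A *reference* reads or writes one cell, and computation on registers is free. The input occupies cells $0,\dots,N-1$. We make the following further assumptions.

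1. Keys are distinct. They can only be copied, or compared in registers. A sorting program may toss coins but must always be correct. Its costs are expectations on its worst input.
2. An FFT program evaluates the $N$-input FFT graph in an order that does not depend on the values. A value takes the place of a key and is computed in a register from its two predecessors. Recomputation is allowed.
3. A cache $(M,B)$ has $M/B\ge 8$ frames and starts empty. It must hold the block of a cell whenever that cell is referenced. Each block load is a *miss*.
4. A *direct-mapped* cache puts block $\beta$ in frame $\beta \bmod M/B$. An *ideal* cache may put any block in any frame and uses optimal offline replacement.

A *$d$-array* consists of $2^d$ consecutive cells starting at a multiple of $2^d$. We often use the following observation: while the references stay within one $m$-array, a direct-mapped cache loads each block at most once.

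### 3.1 Emulating hypercube algorithms

A *$d$-sweep* acts on a $d$-array in $d$ steps, taken in the order $q=0,\dots,d-1$ (ascending) or in the reverse order (descending). Step $q$ applies a *gate* to each pair of cells whose indices differ only in bit $q$. A gate replaces the contents of its two cells by a function of those contents, their indices and $q$.

A *rate* is a real function $\kappa$ on the nonnegative integers with $\kappa(0)=1$ and $0\le\kappa(m+1)-\kappa(m)\le1$. In particular $\kappa(m)\le m+1$. For a rate $\kappa$, a cache $(M,B)$ and $d\ge m$, let
$$\Phi(d)=\frac{2^d}{B}\left(1+\frac{d-m}{\kappa(m)}\right)\left(1+\frac{2^{6\kappa(m)}}{M/B}\right).$$
The three factors are the cost of a scan, the number of passes that the cache sees, and a penalty for having too few frames.

**Theorem 1 (Emulation Theorem).** *For every rate $\kappa$, a $d$-sweep can be executed in place with $O(d2^d)$ references so that every direct-mapped cache with $8B\le M\le 2^d$ incurs $O(\Phi(d))$ misses, whatever its initial contents. The execution does not depend on $M$ or $B$.*

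We rearrange the array as the sweep proceeds. The cell with index $x$ is kept at an address whose bits are a permutation of the bits of $x$. Initially index bit $q$ is at address *position* $q$. We apply the gates of step $q$ when bit $q$ has reached position 0, so that they act on adjacent cells. Three lemmas describe how the bits get there.

Divide the positions into *zones* $[p_j,p_{j+1})$ of sizes $s_j=p_{j+1}-p_j$. Start with $p_0=0$ and $s_0=1$, and set
$$s_{j+1}=\begin{cases}2s_j&\text{if } 2s_j \text{ divides } p_{j+1}\text{ and } 2s_j\le\kappa(p_{j+1}),\\ s_j&\text{otherwise.}\end{cases}$$
By induction, $s_j$ divides $p_j$ and $s_j\le\kappa(p_j)$.

**Lemma 2.** *If position $m$ lies in zone $i$, then $s_i\le\kappa(m)\le 6s_i$.*

*Proof.* The first inequality holds because $\kappa$ is nondecreasing. For the second, let $j\le i$ be the last index with $\kappa(p_j)<2s_j$. It exists because index 0 qualifies.

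After zone $j$ and up to zone $i$, a doubling can fail only for lack of divisibility, and this cannot happen twice in a row. Each size therefore occurs at most twice among zones $j,\dots,i$. Hence $m-p_j\le4s_i$ and $\kappa(m)\le\kappa(p_j)+4s_i\le6s_i$. ∎

While bit $q$ passes through zone $j$, it occupies position $p_j+(q\bmod s_j)$. This agrees with its initial position in its own zone. Define
$$T_j(q)=2s_j\lfloor q/s_j\rfloor-p_j .$$
For all $j$ and $q$ with $p_{j+1}\le q<d$, we schedule at time $T_j(q)$ the transposition of positions
$$p_{j+1}+(q\bmod s_{j+1})\quad\text{and}\quad p_j+(q\bmod s_j).$$
The transpositions scheduled at one time form an *exchange*. Its *height* is one more than the largest position it involves. All times lie between 1 and $2d$.

**Lemma 3.** *(a) The transpositions of an exchange are disjoint, and bit $q$ is at position 0 throughout time $2q+1$.*

*(b) Let $3\le m<d$. No exchange moves a position below $m$ by more than $3\kappa(m)$. At most $7+24(d-m)/\kappa(m)$ exchanges have height greater than $m$.*

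*Proof.* (a) For $j\ge1$, since $s_{j-1}$ divides $s_j$,
$$T_{j-1}(q)-T_j(q)=2\bigl(s_{j-1}\lfloor q/s_{j-1}\rfloor-s_j\lfloor q/s_j\rfloor\bigr)+s_{j-1}\in[s_{j-1},\,2s_j-s_{j-1}].$$
Note that $T_0(q)=2q$, and put $T_{-1}(q)=2q+1$. Then for all $j\ge0$,
$$T_j(q)<T_{j-1}(q)<T_j(q)+2s_j=T_j(q+s_j).$$
A position in zone $j$ takes part only in the arrivals at times $T_j(q)$ and, if $j\ge1$, the departures at times $T_{j-1}(q)$, for $q$ in one residue class modulo $s_j$. These times alternate strictly. So no position is used twice at one time, and a bit that starts in or arrives in zone $j$ is undisturbed until time $T_{j-1}(q)$. Thus bit $q$ reaches position 0 at time $2q$ and is not displaced before time $2q+2$.

(b) Let $m$ lie in zone $i$, so that $i\ge1$. Consider a transposition between zones $j$ and $j+1$.

If it involves a position below $m$, then $j\le i$. Its length is less than $s_j+s_{j+1}\le3s_i\le3\kappa(m)$.

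If it involves a position at least $m$, then $j\ge i-1$. Its time is then a multiple of $s_{i-1}$ in the range $[p_{i-1},\,2d-p_{i-1}]$. There are at most $1+2(d-p_{i-1})/s_{i-1}$ such times. The bound follows from $m-p_{i-1}<3s_{i-1}$ and $s_{i-1}\ge\kappa(m)/12$. ∎

Next we carry out an exchange without conflict misses. Let $\pi$ be an involution of the positions $0,\dots,h-1$ that fixes every position in some residue class modulo 3. Let $c$ be the $h$-bit mask with ones exactly in that class. Write $\pi(x)$ for $x$ with its bits permuted by $\pi$. The map $x\mapsto\pi(x)\oplus c$ is an involution.

The *pass* $(\pi,c)$ of *height* $h$ applies this map to an $h$-array. For $x=0,1,\dots,2^h-1$ in order, it computes $y=\pi(x)\oplus c$, and it swaps cells $x$ and $y$ if $x<y$.

**Lemma 4.** *Suppose that $h>m$, and that $\delta$ is an integer with $|\pi(p)-p|\le\delta$ for all $p<m$. Then the pass causes $O\bigl(2^h(1/B+2^{2\delta}/M)\bigr)$ misses in the direct-mapped cache $(M,B)$.*

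*Proof.* Let $t=m-3-\delta$. If $t<\delta$, then $2^{2\delta}>M/8$ and the bound covers every reference. So assume $t\ge\delta$, and divide the loop into *tiles* of $2^t$ consecutive values of $x$.

Within a tile only the low $t$ bits of $x$ vary. The $t$ varying bits of $y$ all lie below position $t+\delta=m-3$. Hence the cells $x$ lie in one $(m-3)$-array, and so do the cells $y$.

One of the positions $m-3,m-2,m-1$ is fixed by $\pi$ and complemented by $c$, so the two arrays differ in that bit. The bit is part of the frame number, because $b\le m-3$. The two arrays therefore occupy disjoint frames, and each block is loaded at most once during the tile.

The cells $x$ occupy $\max(1,2^{t-b})$ blocks. Every position $p<\min(b,t-\delta)$ has $\pi(p)<t$, so it is one of the varying bits of $y$. This leaves at most $\max(t-b,\delta)$ varying bits in the block number of $y$. A tile thus costs at most $2(2^{t-b}+2^\delta)$ misses, and there are $2^{h-t}$ tiles. ∎

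*Proof of Theorem 1.* Each transposition avoids some residue class modulo 3. We can therefore split an exchange of height $h$ into involutions $\pi_0,\pi_1,\pi_2$, where $\pi_\rho$ fixes class $\rho$. Let $c_\rho$ be the $h$-bit mask of that class. The pass $(\pi_\rho,c_\rho)$ followed by the pass $(\mathrm{id},c_\rho)$ performs $\pi_\rho$. So six passes of height $h$, applied to every $h$-array, perform the exchange.

Form a list of operations: first the passes of all the exchanges in order of time, then those of the same exchanges in reverse order of time. The second half restores the original layout. Insert the gates of step $q$ at time $2q+1$, in the first half for an ascending sweep and in the second half for a descending one. The gates of a step form one operation of height 1. By Lemma 3(a), the list performs the sweep. It has $O(d)$ operations, each making $O(2^d)$ references.

An operation of height $h$ acts on each $h$-array independently, so we may execute the list depth first. To run a list with heights at most $g$ on a $g$-array, proceed through it in order. Apply each operation of height $g$ to the whole array. Run each maximal stretch of lower operations recursively, first on the lower half of the array and then on the upper half. The next step is determined by the place in the list, the current address and the zone boundaries, which fit in $O(1)$ registers.

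Now fix a cache, and let $H$ be the number of operations of height greater than $m$. By Lemma 3(b), $H=O(1+(d-m)/\kappa(m))$. By Lemma 4 with $\delta=\lfloor3\kappa(m)\rfloor$, each of them costs $O\bigl(2^d(1/B+2^{6\kappa(m)}/M)\bigr)$ misses over the whole array.

The other operations form at most $H+1$ maximal stretches. Each stretch is executed on one $m$-array at a time, and so costs at most $2^d/B$ misses. The total is $O(\Phi(d))$. ∎

### 3.2 Extension to set-associative and inclusive caches

Apart from cases where every reference is counted as a miss, our upper bounds divide time into intervals of two kinds. In an interval the references stay either in one $m$-array or in the two $(m-3)$-arrays of a tile. We use only the fact that a block is loaded at most once per interval.

This fact also holds in an $A$-way set-associative LRU cache with modulo indexing, where $A\ge2$ is a power of two. An $m$-array puts $A$ blocks in each set, and a tile puts at most $2\lceil A/8\rceil\le A$.

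For direct-mapped caches, the fact survives if a level sees only the misses of the level before it. It also survives if evictions from a larger cache $(M',B')$ force evictions from a smaller one, because the referenced blocks do not conflict in the larger cache either. Indeed, the two arrays of a tile either lie in one $m'$-array or differ in one of the bits $m'-3,m'-2,m'-1$.

### 3.3 The cache complexity of sorting and FFT

**Theorem 5.** *For every rate $\kappa$ there are a deterministic FFT program $\mathrm{FFT}_\kappa$ and a randomized sorting program $\mathrm{Sort}_\kappa$ with the following expected costs. Each makes $O(N\log N)$ references and incurs $O(\Phi(n))$ misses in every direct-mapped cache with $8B\le M\le N$.*

The FFT graph is one $n$-sweep, so the claim for FFT is Theorem 1. For sorting we use four standard facts. Their gates move keys and leave tags in place.

**F1** (Beneš, Waksman [8]). Any permutation of a $d$-array can be performed by two sweeps of swap gates, controlled by $2d$ bits in each tag. These bits can be computed with $O(d2^d)$ references and $O(d)$ bits of workspace per cell.

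**F2** (Batcher [6]). One sweep sorts a $d$-array whose keys first increase and then decrease. Any $d$-array can be sorted by $d$ sweeps.

**F3.** A permutation of the index bits, or a cyclic shift of the array, takes $O(1)$ sweeps and no tables. To see this, write a bit permutation as a product of two involutions. An involution exchanges disjoint pairs of bits $u,v$, which three sweeps do by the updates $u\leftarrow u\oplus v$, $v\leftarrow u\oplus v$, $u\leftarrow u\oplus v$. Adding a constant to the index is one ascending sweep, since whether bit $q$ changes depends only on the lower bits.

**F4** (Leighton's columnsort [13]). Suppose that $s$ divides $r$ and $r\ge2(s-1)^2$. An array of $s$ consecutive columns of length $r$ is sorted by the following steps. Sort the columns, move the key at index $x$ to index $(x\bmod s)r+\lfloor x/s\rfloor$, sort the columns, undo the move, and sort the columns again. Finally, sort each run made of the second half of one column and the first half of the next.

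For powers of two, the move in F4 is a bit permutation. For the last step we shift cyclically by $r/2$, sort all columns but the first, and shift back. Sorting a $g$-array thus reduces to $O(1)$ $g$-sweeps and four rounds of sorting subarrays of dimension $\lceil(2g+1)/3\rceil$.

$\mathrm{Sort}_\kappa$ applies this reduction twice, reaching a dimension $d_1\le4n/9+2$. It sorts the $d_1$-arrays by the procedure below. Every sweep is executed as in Theorem 1.

The *tournament* is the ascending sweep in which every gate puts the smaller key at the smaller index. For each dimension $d$ that occurs, we draw two independent permutations once and for all.

- The permutation $\sigma_d$ is uniformly random.
- To obtain $\lambda_d$, run the tournament on a uniformly random ordering of $0,\dots,2^d-1$, and let $\lambda_d(x)$ be the number that ends at index $x$.

**Procedure $\mathrm{Rec}(d)$.** If $d<40$, sort by F2. Otherwise let $a=\lfloor d/20\rfloor$ and $F=2^{d-2a}$. Divide the array into $2^a$ *segments* of dimension $d-a$. The first $F$ and last $F$ cells of a segment are its *fringe*, and the rest is its *core*.

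1. Permute by $\sigma_d$, run the tournament, and move the key at each index $x$ to index $\lambda_d(x)$.
2. Call $\mathrm{Rec}(d-a)$ on each segment.
3. By a fixed permutation, gather all fringe keys in the first $2^{d-a+1}$ cells. Sort them there by F2.
4. By another fixed permutation, fill the $i$th segment with its former core in increasing order, followed by the $i$th group of $2F$ sorted fringe keys in decreasing order. Sort all the segments by one sweep, using F2.
5. Scan the array. If it is not sorted, sort it by F2.

Step 5 makes the procedure always correct. The following lemma will show that its fallback is rarely needed.

**Lemma 6.** *Fix the input of $\mathrm{Rec}(d)$ and an integer $0\le j\le 2^d$. Let $e_j$ be the number of the $j$ smallest keys that Step 1 leaves outside the first $j$ cells. Then $E[e_j]\le2^{4d/5}$.*

*Proof.* See Appendix A. ∎

*Proof of Theorem 5.* Let $d_1>d_2>\cdots$ be the dimensions used by $\mathrm{Rec}$. They satisfy $d_{i+1}\le\frac{39}{40}d_i$.

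*Tables.* Each dimension needs the control bits of F1 for four permutations. This makes $O(\sum_i d_i)=O(n)$ bits per cell. We compute these bits in the tags of the first $d_1$-array, repeating the table for $d_i$ with period $2^{d_i}$. One $n$-sweep then copies them to all the other $d_1$-arrays.

The computation makes $O(n2^{d_1})$ references. If $M\ge2^{d_1}$, it stays within one $m$-array. Otherwise $B<2^{d_1}$, and $n2^{d_1}=O(N/2^{d_1})$ by the bound on $d_1$. In both cases it causes $O(N/B)$ misses.

*The fallback.* Since every call sorts correctly, the input of a call of dimension $d$ depends only on the program's input and on the tables of larger dimensions. It is independent of $\sigma_d$ and $\lambda_d$. By Lemma 6 and Markov's inequality, $e_j\le F$ holds at every segment boundary $j$, except with probability at most
$$2^a\cdot2^{4d/5}/F=2^{3a-d/5}\le2^{-d/20}.$$

Suppose it does hold. Then a segment contains at most $F$ keys that belong to earlier segments and at most $F$ that belong to later ones. Step 2 puts all of these in its fringe, so every core key is in its correct segment. The $2F$ other keys that belong to the $i$th segment are then exactly the $i$th group of fringe keys. Hence Step 4 sorts the array.

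*Misses.* Fix a cache with $m<n$; the case $m=n$ is trivial. Consider a call of columnsort or $\mathrm{Rec}$ of dimension $d>m$. Apart from its subcalls of dimension greater than $m$, it has the following costs.

- Its $O(1)$ sweeps and its scan cost $O(\Phi(d))$.
- The fringe sort costs $O(d2^{-a}\Phi(d))$, or at most $M/B$ if it fits in an $m$-array.
- The fallback costs $O(d2^{-d/20}\Phi(d))$ in expectation.
- A round of subcalls of dimension at most $m$, made in order of address, costs at most $2^d/B$.

The sum is $O(\Phi(d))$, and the calls at one depth cover each cell at most 16 times.

It remains to add up $1+(d-m)/\kappa(m)$ over the depths with $d>m$. There are only two columnsort depths. The numbers $d_i-m$ decrease geometrically. Also $d_i-d_{i+1}\ge d_i/40\ge\kappa(m)/40$ when $d_i>m$, so there are $O(1+(n-m)/\kappa(m))$ such depths. The sum is therefore $O(1+(n-m)/\kappa(m))$, which gives $O(\Phi(n))$ misses.

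The same accounting gives $O(N(n+\sum_id_i))=O(N\log N)$ expected references. ∎

## 4 The interaction of two caches

We now show that the penalty factor in $\Phi$ reflects a real obstruction. The proof turns a program with few misses into a short description of its input.

**Theorem 7.** *Let $(M_i,B_i)$ and $(M_j,B_j)$ be ideal caches, possibly the same one, with $M=\max(M_i,M_j)\le N$. If a sorting program incurs at most $Q_i$ and $Q_j$ expected misses in them, then*
$$Q_iB_i\log\left(2+\frac{MQ_j}{Q_iB_i}\right)=\Omega\left(N\log\frac N{B_j}\right).$$
*For an FFT program the same holds with $N/B_j^2$ in place of $N/B_j$.*

*Proof.* We first choose a family of inputs that the program's comparisons must tell apart. For sorting, take all $N!\ge2^{N(n-2)}$ orderings.

For FFT, replace the two outputs of each butterfly by the minimum and the maximum of its inputs. The program then runs the tournament. Put the bit reversal of $x$ at each output $x$, and go backwards through the steps, swapping or not at each gate arbitrarily. Just before step $q$ is undone, the key at index $x$ has leading bits $x_0,\dots,x_q$, so every pair of that step is in increasing order. The tournament on the resulting input therefore makes exactly the chosen swaps. This gives $2^{Nn/2}$ inputs with different comparison outcomes.

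Fix the coins and an input, and write $B=B_j$. Let $U$ be $B_i$ times the number of misses in cache $i$, and let $V$ be the number of misses in cache $j$. Every input cell is referenced, so $U\ge N\ge M$.

Cut the execution greedily into maximal *phases* that reference at most $2M$ distinct cells. In every phase but the last, cache $i$ loads at least $2M-M_i\ge M$ cells. The number of phases is therefore $R\le U/M+1\le2U/M$. If phase $r$ touches $g_r$ blocks of size $B$, then $\sum_rg_r\le RM_j/B+V$.

We construct a message that lets a decoder simulate the program. The decoder always knows which input key is in which cell, and it can recognize the end of a phase. Between phases it will also know the order of the keys within each block of size $B$, with copies of one key ordered by location. The message begins with these orders for the input, in $N\log B$ bits.

Consider a phase that touches $g$ blocks, numbered in order of first reference. Call a key *active* if it starts the phase in a register or in a cell that the phase references. The message lists:

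1. the number $g$, and the set of referenced cells among the $gB$ cells of these blocks;
2. the number of active keys and, for each of them in sorted order, the number of the block or register in which it starts;
3. for each touched block, the set of ranks within the block of the keys that its referenced cells hold at the end of the phase.

When the program first references a cell, item 1 and the order within the block give the rank of its key among the active keys of that block. Item 2 then gives its rank among all active keys. So the decoder can answer every comparison in the phase. At the end of the phase it knows, in each block, the order among the referenced cells and the order among the others. Item 3 merges the two.

Items 1 and 3 each specify at most $2M$ elements of a set of size $gB\le2Mg$, which can be done in at most $(eg)^{2M}$ ways. Item 2 has $2M+O(1)$ symbols from an alphabet of size $g+O(1)$. A phase thus takes $O(M\log(2+g))$ bits. By concavity of the logarithm and the bound on $R$, the whole message has length
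$$N\log B+O\bigl(f(U,V)\bigr),\qquad f(U,V)=U\log\left(2+\frac{M_j}{B}+\frac{MV}{U}\right).$$
Here and below we use the fact that $u\log(\alpha+v/u)$, for $\alpha\ge2$, is concave in $(u,v)$ and nondecreasing in both variables.

For fixed coins, the messages of the inputs in our family form a prefix-free code. Their average length is at least the logarithm of the size of the family. Averaging over the coins, and using Jensen's inequality and $f(Q_iB_i,Q_j)\ge N$, we obtain the claimed lower bound for $f(Q_iB_i,Q_j)$.

It remains to remove the term $M_j/B$. If $Q_iB_i\le Q_jB$, that term is at most $MQ_j/(Q_iB_i)$, and dropping it loses at most a factor of 2. This covers the case $i=j$. If $Q_iB_i>Q_jB$, then by monotonicity the left side of the theorem is at least $Q_jB\log(2+M_j/B)$, and the case $i=j$ applies. ∎

## 5 The multi-level cache model

A *hierarchy* consists of caches $(M_i,B_i)$ with latencies $\ell_i\ge0$, for $1\le i\le k$, all serving the same references. As in [18], the running time is the number of references plus $\sum_i\ell_iQ_i$, where $Q_i$ is the number of misses in cache $i$. We assume no relation between different levels, so a TLB is simply a level whose blocks are pages. Throughout this section,
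$$8B_i\le M_i\le N\quad\text{and}\quad B_i^3\le N\qquad\text{for all } i. \tag{2}$$

### 5.1 Sorting and FFT in multiple levels

Call a positive vector $(Q_1,\dots,Q_k)$ *admissible* if it satisfies (1) for all $i$ and $j$, including $i=j$.

**Theorem 8 (Main Theorem).** *There is a constant $C$, independent of $N$, $k$ and the cache parameters, for which the following holds under (2).*

*(a) If a sorting or FFT program incurs at most $q_i$ expected misses in the ideal cache $(M_i,B_i)$ for each $i$, then $(Cq_1,\dots,Cq_k)$ is admissible.*

*(b) If $(Q_1,\dots,Q_k)$ is admissible, then for some rate $\kappa$ the programs $\mathrm{Sort}_\kappa$ and $\mathrm{FFT}_\kappa$ incur at most $CQ_i$ expected misses in the direct-mapped cache $(M_i,B_i)$ for each $i$.*

*Proof.* (a) Under (2), the bounds of Theorem 7 are $\Omega(N\log N)$. Multiplying the vector by $C$ multiplies the left side of (1) by $C$.

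(b) Let $r_i=Nn/(Q_iB_i)$, $L_j=M_j/B_j$ and $\Delta_{ij}=\max(0,m_i-m_j)$. Inequality (1) becomes
$$2^{r_i}\le2+2^{\Delta_{ij}}L_j\,\frac{r_i}{r_j}. \tag{3}$$
Define
$$\kappa(m)=\max\Bigl\{1,\ \max_i\bigl(r_i/7-\max(0,m_i-m)\bigr)\Bigr\}.$$
This function is nondecreasing, with increments at most 1. The case $i=j$ of (3) gives $r_i\le\log(2+L_i)\le m_i+1$, so $\kappa(0)=1$. Thus $\kappa$ is a rate.

Fix $j$ and write $K=\kappa(m_j)$. Since $K\le m_j+1$, Theorem 5 bounds the misses in cache $j$ by
$$O\left(\frac{Nn}{B_j}\left(\frac1K+\frac{2^{6K}}{L_j}\right)\right). \tag{4}$$
As $Q_j=Nn/(B_jr_j)$, it suffices to show that both terms in the inner parentheses are $O(1/r_j)$. For the first term this follows from $K\ge r_j/7$.

For the second term, if $K=1$ we use $r_j\le\log(2+L_j)\le L_j$. If $K>1$, then $r_i=7(K+\Delta)$ for some $i$, where $\Delta=\Delta_{ij}$. In that case $2^{r_i}-2\ge2^{r_i-1}$, and (3) gives
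$$\frac{L_j}{r_j}\ \ge\ \frac{2^{r_i-1-\Delta}}{r_i}\ =\ 2^{6K}\cdot\frac{2^{K+6\Delta}}{14(K+\Delta)}\ \ge\ \frac{2^{6K}}{14}.\qquad∎$$

**Remark.** Part (b) does not use the condition $B_i^3\le N$. For sorting, part (a) needs only $B_i\le N^{1-\epsilon}$, with $C/\epsilon$ in place of $C$.

**Corollary 9.** *Under (2), the optimal expected running time for sorting and for FFT is*
$$\Theta\Bigl(N\log N+\inf\Bigl\{\sum_i\ell_iQ_i:\ (Q_1,\dots,Q_k)\text{ admissible}\Bigr\}\Bigr),$$
*whether the caches are ideal or direct-mapped.*

*Proof.* Theorem 8 accounts for the misses. Our programs make $O(N\log N)$ references. Every program makes $\Omega(N\log N)$, by Theorem 7 for the cache $(8,1)$. ∎

The left side of (1) is concave, so this minimization is a convex program in $k$ variables. We now compare its value with the sum of the single-level bounds. Let
$$S_i=\frac{N\log N}{B_i\log(M_i/B_i)},\qquad S=N\log N+\sum_i\ell_iS_i .$$
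The case $i=j$ of Theorem 8(a) shows that the running time is always $\Omega(S)$.

**Corollary 10.** *Assume (2), and let $M$ be the largest capacity.*

*(a) If $B_i$ and $M_i/B_i$ are both nondecreasing in $i$, the optimal running time is $\Theta(S)$.*

*(b) In every hierarchy the optimal running time is $O(S\log M/\log\log M)$. There are hierarchies of two caches in which this bound is tight.*

*Proof.* (a) We check (3) for $Q_i=S_i$, that is, for $r_i=\log L_i$. If $i\ge j$, then $2^{\Delta_{ij}}L_j=M_i/B_j\ge L_i$ and $r_i\ge r_j$. If $i<j$, then $L_i/\log L_i\le L_j/\log L_j$. So (3) holds in both cases.

(b) Take $\kappa(m)=\max\{1,\frac1{12}\log(m+1)\}$. Bound (4) holds for every rate. For this one it exceeds $S_j$ by a factor of $O(m_j/\log m_j+\sqrt{m_j})$, which gives the upper bound.

For tightness, take the caches $(M,1)$ and $(M,M/8)$, which are of the kind considered in [9], with $\ell_1=m$ and $\ell_2=M$. Then $S=O(Nn)$. Consider any admissible vector. If $r_1\le\log m$, then $\ell_1Q_1\ge Nn\,m/\log m$. Otherwise (1) gives
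$$\ell_2Q_2\ge Q_1(2^{r_1}-2)=Nn\,\frac{2^{r_1}-2}{r_1}\ge Nn\,\frac{m-2}{\log m}.\qquad∎$$

Part (a) has the monotonicity hypotheses of [18], but not its tall-cache hypothesis.

### 5.2 Cache-oblivious sorting

The program $\mathrm{Sort}_\kappa$ uses no cache parameters. Since the constant in Theorem 8 does not depend on $k$, we may apply the theorem to all caches together.

**Corollary 11.** *For every sorting program $P$ and every $N$, there is a rate $\kappa$ with the following property. For all $(M,B)$ with $8B\le M\le N$ and $B^3\le N$, the expected misses of $\mathrm{Sort}_\kappa$ in the direct-mapped cache $(M,B)$ are at most $C^2$ times those of $P$ in the ideal cache $(M,B)$, each program being measured on its worst input. The same holds for FFT.*

*Proof.* Apply parts (a) and (b) of Theorem 8, in turn, to the finite collection of all these caches. ∎

**Remark.** In this range, and up to a constant factor, the choice of a cache-oblivious sorting algorithm is just the choice of a rate. Two rates give familiar bounds, here on direct-mapped caches.

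- The rate $\kappa=1$ gives the bound $O(\frac NB(1+\log\frac NM))$ of binary mergesort.
- The rate $\max\{1,\epsilon m/6\}$, for $0<\epsilon<1$, gives the funnelsort bound $O(\frac N{\epsilon B}\log_MN)$ whenever $B\le M^{1-\epsilon}$.

Other rates lie between these. For example, $\max\{1,\sqrt m\}$ gives $O(\frac NB\log N/\sqrt{\log M})$ misses on every cache with at least $2^{6\sqrt{\log M}}$ frames.

## 6 Conclusions

For comparison sorting and FFT, under assumption (2), the levels of a memory hierarchy constrain one another only in pairs. Limited associativity costs a constant factor that does not grow with the number of levels.

Several questions remain open. Our sorting program is randomized, and we do not know whether a deterministic one can meet the same bounds. Its constants are large, and we have not charged for address arithmetic. Our model adds up the miss penalties, so it does not address transfers that overlap in time. Finally, Theorem 1 gives upper bounds for matrix transposition and other bit permutations, but we have not shown them to be tight. It would be interesting to know whether pairwise conditions suffice for those problems too.

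## Appendix A. Estimating the error of the tournament

*Proof of Lemma 6.* Let $D=2^d$. After $\sigma_d$ is applied, the keys are in uniformly random order. Let $X_j$ be the set of indices that hold the $j$ smallest keys after the tournament. Let $X'_j$ be the corresponding set in the independent run that defines $\lambda_d$. Since $\lambda_d(x)<j$ exactly when $x\in X'_j$,
$$e_j=|X_j\setminus X'_j|=\tfrac12|X_j\triangle X'_j| .$$

We may generate each run from independent uniform keys in $[0,1]$. Put $p=j/D$. Let $Y$ and $Y'$ be the sets of indices that finally hold keys below $p$ in the two runs. The sets $Y$ and $X_j$ are nested, and $|Y|$ is binomial with mean $j$. Hence $E|Y\triangle X_j|\le\sqrt D/2$, and likewise for the second run.

The two keys that meet at a gate come from corresponding places in tournaments on disjoint inputs. They are therefore independent and identically distributed. If each is below $p$ with probability $z$, the two outputs are below $p$ with probabilities $2z-z^2$ and $z^2$.

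This recursion is familiar from polar codes [5], as is the potential $\varphi(z)=\sqrt{z(1-z)}$. By the Cauchy–Schwarz inequality,
$$\varphi(z^2)+\varphi(2z-z^2)=\varphi(z)\left(\sqrt{z(1+z)}+\sqrt{(1-z)(2-z)}\right)\le\sqrt3\,\varphi(z).$$
So each step multiplies the sum of $\varphi$ over all indices by at most $\sqrt3/2$. Writing $z_x=\Pr[x\in Y]$ and using $\varphi\le\frac12$, we get
$$E|Y\triangle Y'|=2\sum_x\varphi(z_x)^2\le\sum_x\varphi(z_x)\le\tfrac12\,3^{d/2}.$$
Since $3^5<2^8$, we have $3^{d/2}\le D^{4/5}$. The triangle inequality now gives
$$E[e_j]\le\tfrac12\left(\tfrac12D^{4/5}+\sqrt D\right)\le D^{4/5}.\qquad∎$$
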